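\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\oPhi}{\overline{\Phi}}

\begin{document}

\title{\bf A Sharp Boundary for Estimating the False Discovery Proportion of Sparse Normal Means Under Known Covariance Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
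\maketitle

\begin{abstract}
Principal factor approximation uses the known covariance matrix of $p$ normal test statistics to estimate the realized false discovery proportion (FDP). Its original justification requires a fixed fraction of the hypotheses to be rejected, whereas sparse problems call for thresholds that tend to zero. We determine how far this requirement can be relaxed. Fix $\beta,\theta,\lambda\in(0,1)$. Suppose that at most $p^{1-\beta}$ means are nonzero, with arbitrary positions and sizes, that the two-sided $P$-value threshold is $p^{-\theta}$, and that all eigenvalues of the correlation matrix are at least $\lambda$. If $\theta<\lambda$ and $\beta>\theta(1/\lambda-\lambda)$, a modified principal factor estimate of the FDP is uniformly consistent. If either inequality is strictly reversed, no estimator is. The positive half comes from an error bound that holds for every correlation matrix, singular or not, at all thresholds above $p^{-2}$ simultaneously. We also find the boundary for more general classes defined by residual variances, and obtain asymptotic control of the FDP given a bound on the number of nonzero means.
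\end{abstract}

\section{Introduction}
Large-scale studies in genetics, imaging and finance report a short list of discoveries selected from a very large number of correlated tests. The false discovery rate (FDR) of Benjamini \& Hochberg (1995) is the average share of errors in such a list over repeated experiments. Under strong correlation the share in the list at hand, called the false discovery proportion (FDP), can be far from its average. Efron (2007) therefore proposed to estimate the realized value, and Schwartzman \& Lin (2011) showed that the usual estimate, which ignores correlation, can be inconsistent.

Han, Gu \& Fan (2010), whose method is also presented in Fan, Han \& Gu (2012), studied this problem for
\begin{equation}\label{model}
\bZ=\bmu+\bX,\qquad \bX\sim N_p(0,\bSigma),
\end{equation}
where the correlation matrix $\bSigma$ is known but arbitrary and $\bmu$ is sparse. Their principal factor approximation (PFA) replaces the number of false discoveries by its conditional mean given the leading principal components of $\bX$, and estimates these components by regression. Their consistency theorem assumes, as its condition (C5), that the number of discoveries exceeds a constant multiple of $p$. Fan \& Han (2017) and Wang \& Fan (2017) extended the analysis to estimated covariance matrices, fewer discoveries and weaker factors. These papers give sufficient conditions. To our knowledge, matching necessary conditions at small thresholds have not been available.

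This paper provides such conditions. Let $s$ bound the number of nonzero means, let $t$ be the $P$-value threshold, and suppose first that the eigenvalues of $\bSigma$ are at least $\lambda$. We modify PFA by clipping the data and keeping only the factors whose eigenvalues are somewhat larger than $s$. The resulting estimate of the number of false discoveries has a vanishing relative error, apart from an additive term of about $1+st^{\lambda}$. We then construct covariance matrices for which no method can remove this term. For $s=p^{1-\beta}$ and $t=p^{-\theta}$, the two results meet at the boundary of the region
\begin{equation}\label{region}
\theta<\lambda,\qquad \beta>\theta\Big(\frac1\lambda-\lambda\Big).
\end{equation}
Inside it the FDP can be estimated uniformly consistently, and strictly outside it the FDP cannot. The eigenvalue assumption is only the simplest case. Our error bound applies to every $\bSigma$, and it depends on $\bSigma$ only through the residual variances that PFA already computes.

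Section 2 explains where (\ref{region}) comes from. Section 3 gives the estimator, the error bound and the lower bound. Section 4 treats data-driven thresholds, and Section 5 lists what remains open. The Appendix contains the proofs.

\section{Motivation of the Problem}
Throughout, $\bmu$ has at most $s$ nonzero entries, where $s\in[1,p]$ is a known real number. Write $\oPhi=1-\Phi$ and $\ell=\log p$. For $t\in(0,1]$ define $z=z(t)\ge0$ by $2\oPhi(z)=t$, and put
\[
R(t)=\#\{i:|Z_i|\ge z\},\quad V(t)=\#\{i:\mu_i=0,\ |Z_i|\ge z\},\quad \FDP(t)=\frac{V(t)}{R(t)\vee1}.
\]
We always have
\begin{equation}\label{trivial}
R(t)-s\le V(t)\le R(t).
\end{equation}
So if $s=o(p)$ and (C5) holds, the FDP tends to one whatever the covariance is. A list with a useful FDP has $R(t)=O(s)$. To assess it we need an error that is small compared with $R(t)$, and not merely compared with $p$.

Two kinds of dependence matter on this scale. In an association study they correspond to population structure, which affects all markers, and linkage disequilibrium, which affects blocks of markers. The following calculations are heuristic and ignore factors $p^{o(1)}$.

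\textbf{Example 1: [Equal Correlation]} Let $X_i=\sqrt{1-\lambda}\,W+\sqrt\lambda\,\xi_i$, with independent standard normal variables $W,\xi_1,\dots,\xi_p$. For a typical value of $W$ there are about $2p\oPhi(z/\sqrt\lambda)\approx pt^{1/\lambda}$ false discoveries, far fewer than the mean $pt$. This number is predictable, because $W$ can be learned from the bulk of the data.

\textbf{Example 2: [Independent Blocks]} Take $t^{-(1-\lambda)}$ independent blocks of size $s$, each with the structure of Example 1. The common component of a block reaches $(1-\lambda)z$ with probability about $t^{1-\lambda}$, so roughly one block does so. That block yields about $s\oPhi(\sqrt\lambda z)\approx st^{\lambda}$ false discoveries. They resemble true discoveries, since $s$ nonzero means could have shifted the block by the same amount.

When both structures are present, the ambiguous discoveries outnumber the predictable ones if $st^\lambda>pt^{1/\lambda}$. This suggests the second inequality in (\ref{region}). The first inequality says that $pt^{1/\lambda}\to\infty$. Most of our work goes into showing that no other covariance matrix is worse.

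\section{Estimating False Discovery Proportion at Small Thresholds}

\subsection{Construction of the Estimator}
Let $\bSigma=\sum_j\lambda_j\bgamma_j\bgamma_j^T$ be the spectral decomposition, and let $\gamma_{ij}$ be the $i$th entry of $\bgamma_j$. For a cutoff $m\ge1$, define
\[
\bPi_m=\sum_{j:\lambda_j>m}\bgamma_j\bgamma_j^T,\qquad \sigma_i^2(m)=\sum_{j:\lambda_j\le m}\lambda_j\gamma_{ij}^2 .
\]
Thus $\sigma_i^2(m)$ is the variance left in $X_i$ after the factors with eigenvalues above $m$ are removed. It is nondecreasing in $m$, and it equals $a_i^{-2}$ in the notation of Han, Gu \& Fan (2010). Since $m\bPi_m\preceq\bSigma$,
\begin{equation}\label{leverage}
(\bPi_m)_{ii}\le 1/m,\qquad\text{and hence}\qquad \sigma_i^2(m)\ge(1-1/m)\,\lambda_{\min}(\bSigma).
\end{equation}
For $\sigma\in[0,1]$ and $\xi\sim N(0,1)$, let $G_\sigma(x,z)=P(|x+\sigma\xi|\ge z)$.

Fix a small $\delta\in(0,1)$ and set $M=sp^{\delta}$. Let $\widetilde\bZ$ be obtained by clipping each $Z_i$ to $[-2\sqrt\ell,2\sqrt\ell]$. Compute
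\begin{equation}\label{estimator}
\widehat\bet=\bPi_M\widetilde\bZ,\qquad H(t)=\sum_{i=1}^pG_{\sigma_i(M)}(\widehat\eta_i,z).
\end{equation}
Let $\widehat V(t)$ be the point of $[R(t)-s,R(t)]$ closest to $H(t)$, and let $\widehat\FDP(t)=\widehat V(t)/(R(t)\vee1)$.

The sum in (\ref{estimator}) is the PFA formula with least-squares factor estimates. We have changed it by clipping the data, by using (\ref{trivial}), and by tying the number of factors to the sparsity instead of a Frobenius norm.

\subsection{Asymptotic Justification}
\begin{definition}
For $\cI\subseteq\{1,\dots,p\}$, the resolution of $\bSigma$ at threshold $t$ is
\[
\Delta_\cI(t)=1+t\,(p-|\cI|)+\max_{i\in\cI}\ \sup_{1\le m\le s}\ m\,t^{\sigma_i^2(m)},
\]
where an empty maximum is zero.
\end{definition}
The last term is the count in Example 2, maximized over the block size $m$. The main choice is $\cI=\{1,\dots,p\}$. A smaller set lets us exclude coordinates with very little residual variance, at a cost of $t$ each. The estimator does not depend on $\cI$.

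\begin{theorem}\label{upper}
Fix $\delta\in(0,1)$ and let $\zeta_p=p^{-\delta^2/20}$. Suppose that $p$ exceeds a constant depending only on $\delta$. Then for every correlation matrix $\bSigma$, every $\bmu$ with at most $s$ nonzero entries and every nonrandom $\cI$, with probability at least $1-\zeta_p$,
\begin{equation}\label{bound}
|\widehat V(t)-V(t)|\le \zeta_pV(t)+p^{5\delta}\Delta_\cI(t)\qquad\text{for all }t\in[p^{-2},1].
\end{equation}
If $\sigma_i^2(s)\ge\delta$ for all $i\in\cI$, then on the same event (\ref{bound}) also holds with $H(t)$ in place of $\widehat V(t)$.
\end{theorem}

In the next two examples $\cI=\{1,\dots,p\}$ and $t\ge p^{-2}$.

\textbf{Example 3: [Eigenvalues Bounded Below]} If $\lambda_{\min}(\bSigma)\ge\lambda$, then $\Delta_\cI(t)\le 1+\ell+e^2st^{\lambda}$. This follows from (\ref{leverage}) on treating $m<\ell$ and $m\ge\ell$ separately.

\textbf{Example 4: [Approximate Factor Model]} Suppose that all residual variances are at least $\lambda$ once the eigenvalues above some $d\ge1$ are removed. Then $\Delta_\cI(t)\le1+\max(d,st^\lambda)$. The number of factors is unrestricted, and $\bSigma$ may be singular.

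Theorem \ref{upper} rests on two propositions. The difficulty is that $V(t)$ may typically be smaller than its mean by a power of $p$, as in Example 1, so its unconditional moments are too crude. The first proposition works relative to the realized count. It says that, whatever the correlations are, coordinates whose common component lies well above the level found in Example 2 contribute a negligible share of the PFA formula.

\begin{proposition}\label{gibbs}
Let $\bet$ be any centered normal vector with $\Var(\eta_i)=1-\sigma_i^2$, where $0<\delta\le\sigma_i^2\le1$. Let $z\ge0$, $G_i=G_{\sigma_i}(\cdot,z)$ and $L\ge2(1+z)/\delta$. For all $u>0$,
\[
E\left[\frac{\sum_iG_i(\eta_i)\,I\{|\eta_i|>(1-\sigma_i^2)z+\delta^{-1/2}+u\}}{\sum_iG_i(\eta_i)}\right]\le e(1+Lu)\,e^{-u^2/2}.
\]
\end{proposition}

The second proposition bounds the effect of discarding a band of factors. Write
\[
F_m=\sum_{i\in\cI}G_{\sigma_i(m)}\big((\bPi_m\bX)_i,z\big),\qquad v(m)=\min_{i\in\cI}\sigma_i^2(m).
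\]
\begin{proposition}\label{band}
Let $\cI$ be nonempty, $1\le m<m'$, $v(m)\ge\delta$ and $t\in[p^{-2},1]$. If $p$ exceeds a constant depending only on $\delta$, then for every $r>0$,
\[
E\log(r+F_{m'})-E\log(r+F_m)\le p^{7\delta/2}\,\frac{m'\,t^{v(m)}}{r}+p^{-2\delta^2/5}.
\]
\end{proposition}

\subsection{Lower Bound and the Sharp Boundary}
Fix $\beta,\theta\in(0,1)$, and let $s=p^{1-\beta}$ and $t=p^{-\theta}$. For a class $\mathcal C$ of correlation matrices and $\kappa\in(0,1)\cup\{-\infty\}$, define the minimax risk
\[
\mathcal R_p(\mathcal C,\kappa)=\inf_T\ \sup_{\bSigma\in\mathcal C,\ \|\bmu\|_0\le s}E\Big[\,|T(\bZ,\bSigma)-\FDP(t)|\ I\{R(t)\ge p^\kappa\}\Big].
\]
The infimum is over all estimators, and they may use $\bSigma$ and all the exponents. The event $\{R(t)\ge p^\kappa\}$ takes the place of (C5). For $\kappa=-\infty$ it is no restriction.

Given a nondecreasing function $\nu:[0,1-\beta]\to[0,1)$, let $\mathcal C_p(\nu)$ consist of the correlation matrices with
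\[
\sigma_i^2(m)\ge(1-1/m)\,\nu(\log m/\log p)\qquad\text{for all $i$ and all }1\le m\le s.
\]
Define
\begin{gather*}
D=\max\Big\{0,\ \min\Big(1-\theta,\ \sup_{0\le x\le1-\beta}\big[x-\theta\nu(x)\big]\Big)\Big\},\\
B=1-\theta/\nu(1-\beta),
\end{gather*}
with $B=-\infty$ if $\nu(1-\beta)=0$. Informally, $p^D$ is the worst resolution in the class, and $p^B$ is the smallest typical number of false discoveries.

\begin{theorem}\label{sharp}
Let $\beta,\theta,\kappa$ and $\nu$ be fixed as above.
\begin{itemize}
\item[(i)] If $\max(\kappa,B)>D$, then $\mathcal R_p(\mathcal C_p(\nu),\kappa)=O(p^{-c})$ for some $c>0$. A bound of this form is attained by $\widehat\FDP(t)$ for every sufficiently small $\delta$.
\item[(ii)] If $\max(\kappa,B)<D$, then $\liminf_{p\to\infty}\mathcal R_p(\mathcal C_p(\nu),\kappa)>0$.
\end{itemize}
\end{theorem}

By (\ref{leverage}), the class $\mathcal E_p(\lambda)$ of correlation matrices with $\lambda_{\min}(\bSigma)\ge\lambda$ lies in $\mathcal C_p(\nu)$ for $\nu\equiv\lambda$. For this $\nu$, the matrices constructed in the proof of (ii) belong to $\mathcal E_p(\lambda)$. Here $B=1-\theta/\lambda<1-\theta$, and the supremum in $D$ equals $1-\beta-\theta\lambda$. Comparing the exponents gives the following.

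\begin{corollary}\label{eigen}
Let $\beta,\theta,\lambda\in(0,1)$.
\begin{itemize}
\item[(i)] The risk $\mathcal R_p(\mathcal E_p(\lambda),-\infty)$ tends to zero if $\theta<\lambda$ and $\beta>\theta(1/\lambda-\lambda)$. Its lower limit is positive if $\theta>\lambda$ or $\beta<\theta(1/\lambda-\lambda)$.
\item[(ii)] Let $\kappa\in(0,1)$ and $\kappa^*=\min(1-\theta,\,1-\beta-\theta\lambda)$. The risk $\mathcal R_p(\mathcal E_p(\lambda),\kappa)$ tends to zero if $\kappa>\kappa^*$ or $\beta>\theta(1/\lambda-\lambda)$. Its lower limit is positive if $\kappa<\kappa^*$ and $\beta<\theta(1/\lambda-\lambda)$.
\end{itemize}
\end{corollary}

Part (ii) shows how far (C5) can be weakened over $\mathcal E_p(\lambda)$. It is enough that the number of discoveries exceed $1+\min(pt,st^\lambda)$ by a small power of $p$. When $\beta<\theta(1/\lambda-\lambda)$ and $\kappa^*>0$, no smaller power of $p$ is enough.

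For instance, take $t=s/p$, so that the expected number of false discoveries is about $s$. For every $\lambda>0$, the FDP can be estimated on the event that there are of order $s$ discoveries. Without a restriction on $R(t)$, uniform consistency is impossible whenever $\lambda<(\sqrt5-1)/2$, for every $\beta\in(0,1)$.

The matrices in the lower bound are not pathological for PFA. With $k=1$ factor, their residual variances are bounded away from zero and $\sum_{j>1}\lambda_j^2\le sp$. They therefore satisfy the weak dependence condition (C0) of Han, Gu \& Fan (2010) with exponent $\beta/2$. The nonzero means in the construction have order $\sqrt{\log p}$, so the obstruction does not come from vanishing signals.

\subsection{Relation with Other Results}
The closest results are those of Fan, Han \& Gu (2012), Fan \& Han (2017) and Wang \& Fan (2017). They bound the error in $V(t)/p$ by a quantity that does not shrink with $t$, and then divide by $R(t)/p$. Independent tests at a fixed level show that such a bound cannot in general be below $p^{-1/2}$, so this route needs more than $\sqrt p$ discoveries. In Corollary \ref{eigen}, any positive power of $p$ suffices when $\beta+\theta\lambda\ge1$. Theorem \ref{upper} also places no condition on $\|\bmu\|_2$, on eigenvalue gaps or on the number of factors. On the other hand, we do not treat an estimated $\bSigma$.

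Fan, Ke, Sun \& Zhou (2019) study factor-adjusted tests under an approximate factor model. Azriel \& Schwartzman (2015) describe the empirical distribution of correlated normal variables, and Kluger \& Owen (2024) prove limit theorems for the FDP under a factor model. Cai \& Jin (2010) and Kotekal \& Gao (2024) give minimax lower bounds for an empirical null distribution. That problem covers the single global factor of Example 1, but not the local factors that drive our lower bound.

Several ideas in the proofs come from elsewhere. Example 2 is a random energy model (Derrida 1981) near its freezing point. Discarding points where a Gaussian field is unusually high is standard in multiplicative chaos; see Berestycki (2017). Proposition \ref{gibbs} does this relative to the realized mass and allows negative correlations, a difficulty that Ding, Eldan \& Zhai (2015) overcame in a related problem about peaks. Its proof uses the weighted Caro--Wei inequality, as in Mannor \& Shamir (2011). Proposition \ref{band} is a free energy interpolation in the spirit of Guerra \& Toninelli (2002).

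\section{Asymptotic Control of FDP and FDR}
The Benjamini--Hochberg procedure can exceed its nominal FDR for correlated two-sided normal tests (Dobriban 2026; Lei 2026). For known $\bSigma$, Fithian \& Lei (2022) restore FDR control by conditional calibration. Since Theorem \ref{upper} is simultaneous in $t$, it controls the realized proportion as well.

Fix $\alpha\in(0,1)$ and a nonrandom $\cI$. Call $t\in[p^{-2},1]$ acceptable if
\[
\widehat V(t)+p^{5\delta}\Delta_\cI(t)\le\alpha R(t).
\]
\begin{corollary}
Under the assumptions of Theorem \ref{upper}, consider any rule that rejects at an acceptable threshold, and rejects nothing if there is none. Its FDP is at most $\alpha/(1-\zeta_p)$ with probability at least $1-\zeta_p$. Its FDR is at most $\alpha/(1-\zeta_p)+\zeta_p$.
\end{corollary}
Indeed, (\ref{bound}) gives $(1-\zeta_p)V(t)\le\alpha R(t)$ for every acceptable $t$. It also shows that $t$ is acceptable whenever $(1+\zeta_p)V(t)+2p^{5\delta}\Delta_\cI(t)\le\alpha R(t)$. So the rule accepts every threshold whose true FDP is below $\alpha$ by a fixed margin, provided that $p$ is large and $R(t)\gg p^{5\delta}\Delta_\cI(t)$.

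\section{Discussion}
With clipping and an eigenvalue cutoff near the sparsity level, principal factor approximation is consistent throughout the interior of the region where uniform consistency is possible over $\mathcal C_p(\nu)$ or $\mathcal E_p(\lambda)$. Factors with eigenvalues well above $s$ cannot be imitated by the signals. Those with eigenvalues below $s$ sometimes can, and $\Delta_\cI(t)$ bounds the resulting uncertainty.

The lower bound is a worst case over a class, and a particular $\bSigma$ may be easier than its resolution suggests. We have not settled the case $\max(\kappa,B)=D$, or the best rate of convergence inside the region. The exponent in $\zeta_p$ is very small and has not been optimized, so our bounds do not provide a calibration for moderate $p$.

\section{Appendix}
We begin with some facts about $G_\sigma$. They follow from the standard inequalities
\begin{equation}\label{mills}
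y\le\frac{\phi(y)}{\oPhi(y)}\le1+y_+\quad(y\in\mathbb R),\qquad 2\oPhi(y)\le e^{-y^2/2}\quad(y\ge0).
\end{equation}
In particular, $t\ge p^{-2}$ implies $z\le2\sqrt\ell$.

\begin{lemma}\label{G}
Let $\sigma\in(0,1]$, $\rho=1-\sigma^2$, $z\ge0$, $t=2\oPhi(z)$ and $G=G_\sigma$.
\begin{itemize}
\item[(a)] $G(x,z)$ is even in $x$ and nondecreasing in $|x|$. Both $|\partial_x\log G|$ and $|\partial_z\log G|$ are at most $2(1+z)/\sigma^2$.
\item[(b)] $\partial_x\log G(x,z)\le z+1/\sigma$ for $x\ge\rho z$.
\item[(c)] $G(\rho z,z)\le2(1+z)\,t^{\sigma^2}$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{G}:} We have $G=\oPhi(y)+\oPhi(y')$ with $y=(z-x)/\sigma$ and $y'=(z+x)/\sigma$. If $x\ge0$, then $\phi(y')\le\phi(y)$, so
\[
0\le\partial_x\log G\le\frac{\phi(y)}{\sigma\oPhi(y)}\le\frac1\sigma+\frac{(z-x)_+}{\sigma^2}.
\]
Also, $|\partial_z\log G|$ is at most twice the right side. This gives (a) and (b). For (c), combine $G(\rho z,z)\le2\oPhi(\sigma z)\le e^{-\sigma^2z^2/2}$ with $e^{-z^2/2}\le2(1+z)t$.

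\medskip
\noindent\textbf{Proof of Proposition \ref{gibbs}:} Put $\rho_i=1-\sigma_i^2$ and $F(\bet)=\sum_jG_j(\eta_j)$. Coordinates with $\rho_i=0$ appear only in the denominator, so we may delete them; if none remain, the claim is trivial. Let $r_{ij}$ be the correlation of $\eta_i$ and $\eta_j$. Let $\bh_i=(r_{ij}\sqrt{\rho_j})_j$, which is the covariance of $\bet$ with $\eta_i/\sqrt{\rho_i}$.

Set $x_i=\rho_i(z+1/\sigma_i)$. The event in the numerator implies $|\eta_i|>x_i+u\sqrt{\rho_i}$. By Lemma \ref{G}(b),
\begin{equation}\label{tilt}
G_i(x+u\sqrt{\rho_i})\,e^{-ux/\sqrt{\rho_i}}\le G_i(x)\qquad\text{for }x\ge x_i .
\end{equation}
For bounded measurable $f$ and real $a$, the Gaussian shift formula states that
\[
Ef(\bet)=E\big[f(\bet+a\bh_i)\exp(-a\eta_i/\sqrt{\rho_i}-a^2/2)\big].
\]
Apply it with $a=u$ to the upper tail of $\eta_i$ and with $a=-u$ to the lower tail. Writing $e_i\in\{-1,1\}$ for the sign of $\eta_i$ and using (\ref{tilt}), we obtain
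\begin{equation}\label{shift}
E\left[\frac{G_i(\eta_i)I\{|\eta_i|>x_i+u\sqrt{\rho_i}\}}{F(\bet)}\right]\le e^{-u^2/2}\,E\left[\frac{G_i(\eta_i)}{F(\bet+ue_i\bh_i)}\right].
\end{equation}

We now fix $\bet$ and bound the sum over $i$ of the last ratio. Let $g_i=G_i(\eta_i)$, and write $i\sim j$ if $e_ie_jr_{ij}\ge-1/(Lu)$. This relation is symmetric and reflexive. If $i\sim j$, the $j$th entry of $\bet+ue_i\bh_i$ has absolute value at least
\[
|\eta_j|+ue_ie_jr_{ij}\sqrt{\rho_j}\ge|\eta_j|-1/L.
\]
Hence Lemma \ref{G}(a) gives $F(\bet+ue_i\bh_i)\ge e^{-1}\sum_{j\sim i}g_j$.

Attach to each index $i$ an independent exponential clock of rate $g_i$. Let $S$ be the set of those $i$ whose clock rings first among $\{j:j\sim i\}$. The expected size of $S$ is $\sum_i(g_i/\sum_{j\sim i}g_j)$. Distinct members of $S$ are unrelated, and $(r_{ij})$ is nonnegative definite, so
\[
0\le\sum_{i,j\in S}e_ie_jr_{ij}\le|S|-\frac{|S|(|S|-1)}{Lu}.
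\]
Thus $|S|\le1+Lu$ always, and therefore $\sum_ig_i/F(\bet+ue_i\bh_i)\le e(1+Lu)$. Summing (\ref{shift}) over $i$ proves Proposition \ref{gibbs}.

\medskip
\noindent\textbf{Proof of Proposition \ref{band}:} From here on, let $L=2(1+2\sqrt\ell)/\delta$. The vector $(\bPi_m-\bPi_{m'})\bX$ is independent of $\bPi_{m'}\bX$. Its covariance matrix $\bC$ has operator norm at most $m'$ and entries at most one in absolute value. Represent it as the value at time one of a Brownian motion $\boldsymbol\xi(\tau)$ with covariance $\tau\bC$, independent of $\bPi_{m'}\bX$. For $0\le\tau\le1$, put
\begin{gather*}
\bet(\tau)=\bPi_{m'}\bX+\boldsymbol\xi(\tau),\qquad \sigma_{i,\tau}^2=\sigma_i^2(m)+(1-\tau)C_{ii},\\
G_{i,\tau}=G_{\sigma_{i,\tau}}(\cdot,z),\qquad F(\tau)=\sum_{i\in\cI}G_{i,\tau}(\eta_i(\tau)).
\end{gather*}
For $i\in\cI$ we have $\Var(\eta_i(\tau))=1-\sigma_{i,\tau}^2$ and $\sigma_{i,\tau}^2\ge v(m)\ge\delta$. The process $F(\tau)$ is a bounded martingale with $F(0)=F_{m'}$ and $F(1)=F_m$. By It\^o's formula,
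\begin{equation}\label{ito}
E\log(r+F_{m'})-E\log(r+F_m)=\frac12\int_0^1E\big[\bg(\tau)^T\bC\,\bg(\tau)\big]\,d\tau,
\end{equation}
where $g_i(\tau)=G_{i,\tau}'(\eta_i(\tau))/(r+F(\tau))$ for $i\in\cI$, and $g_i(\tau)=0$ otherwise.

Fix $\tau$ and take $u=\delta\sqrt\ell$. Call $i\in\cI$ high if $|\eta_i(\tau)|>(1-\sigma_{i,\tau}^2)z+\delta^{-1/2}+u$, and low otherwise. Since $zu\le2\delta\ell$, Lemma \ref{G} shows that for large $p$ every low index satisfies
\[
G_{i,\tau}(\eta_i(\tau))\le2(1+z)\,t^{v(m)}\exp\{(z+\delta^{-1/2})(u+\delta^{-1/2})\}\le p^{3\delta}t^{v(m)}.
\]
Split $\bg(\tau)=\bg_{\rm low}+\bg_{\rm high}$ accordingly, and let $\Gamma\in[0,1]$ be the share of $F(\tau)$ due to the high indices. Because $|G_{i,\tau}'|\le LG_{i,\tau}$,
\[
\|\bg_{\rm low}\|_2^2\le\frac{L^2p^{3\delta}t^{v(m)}F(\tau)}{(r+F(\tau))^2}\le\frac{L^2p^{3\delta}t^{v(m)}}{r},\qquad \|\bg_{\rm high}\|_1^2\le L^2\Gamma .
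\]
Moreover, $\frac12\bg^T\bC\bg\le m'\|\bg_{\rm low}\|_2^2+\|\bg_{\rm high}\|_1^2$, and Proposition \ref{gibbs} gives $E\Gamma\le e(1+Lu)p^{-\delta^2/2}$. Insert these bounds in (\ref{ito}). For large $p$ the factors $L^2$ and $e(1+Lu)$ are absorbed by the stated powers of $p$. This proves Proposition \ref{band}.

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}:} Constants in this proof depend only on $\delta$. Write
\[
\Delta=\Delta_\cI(t),\qquad r=p^{5\delta}\Delta,\qquad \omega=p^{-\delta^2/15}.
\]
The definition of the resolution gives
\begin{equation}\label{doubling}
st\le\Delta_\cI(t),\qquad \Delta_\cI(t)\le\Delta_\cI(t')\le(t'/t)\,\Delta_\cI(t)\quad\text{for }t\le t'\le1.
\end{equation}
If $\sigma_i^2(s)<\delta$ for some $i\in\cI$, then $\Delta\ge st^\delta\ge sp^{-2\delta}$, and (\ref{bound}) follows from $|\widehat V-V|\le s$. Assume from now on that there is no such $i$. By (\ref{trivial}), $|\widehat V-V|\le|H-V|$, so it suffices to treat $H$. Let $N=\#\{i\in\cI:|X_i|\ge z\}$. If $\cI$ is empty, then $N=F_M=0$ and Steps 1--3 are not needed.

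\emph{Step 1: the smallest eigenvalues.} Fix $t$. The function $v$ is nondecreasing and right-continuous, so there is a smallest $m_0\in[1,s]$ with $v(m_0)\ge\delta$. For $1\le m<m_0$ we have $\Delta\ge mt^\delta\ge mp^{-2\delta}$. Together with $\Delta\ge1$, this gives $m_0\le p^{2\delta}\Delta$.

Condition on $\bPi_{m_0}\bX$. Then $N$ has mean $F_{m_0}$. The standardized residuals indexed by $\cI$ have a correlation matrix $\bQ$ with $\|\bQ\|\le m_0/\delta$. Expand each indicator in $N$ in the orthonormal Hermite polynomials of its standardized residual, and let $\mathbf c_j$ be the vector of coefficients of degree $j$. The conditional variance of $N$ is $\sum_{j\ge1}\mathbf c_j^T\bQ^{\circ j}\mathbf c_j$, where $\bQ^{\circ j}$ is the entrywise power. By the Schur product theorem, $(\|\bQ\|\mathbf I-\bQ)\circ\bQ^{\circ(j-1)}$ is nonnegative definite, so $\|\bQ^{\circ j}\|\le\|\bQ\|$. The sum $\sum_{j\ge1}\|\mathbf c_j\|_2^2$ is the total conditional variance of the individual indicators, which is at most $F_{m_0}$. Hence
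\begin{equation}\label{step1}
E\Big(\frac{N-F_{m_0}}{r+F_{m_0}}\Big)^2\le\frac{m_0}{\delta}\,E\frac{F_{m_0}}{(r+F_{m_0})^2}\le\frac{m_0}{\delta r}\le\omega^5 .
\end{equation}

\emph{Step 2: eigenvalues between $m_0$ and $M$.} For $m\le M$ we have $mt^{v(m)}\le p^\delta\Delta$. For $m\le s$ this is immediate, and for $m>s$ it follows from $v(m)\ge v(s)$. Apply Proposition \ref{band} to the consecutive cutoffs $\min(2^jm_0,M)$, $j\ge0$. There are $O(\ell)$ steps, and each contributes at most $2p^{-\delta/2}+p^{-2\delta^2/5}$. So $Y=(r+F_{m_0})/(r+F_M)$ satisfies $-E\log Y\le p^{-\delta^2/3}=\omega^5$.

Since $F_M=E(F_{m_0}\mid\bPi_M\bX)$, we have $EY=1$, and thus $E(Y-1-\log Y)\le\omega^5$. The function $y-1-\log y$ is nonnegative, and it is at least $\omega^2/4$ when $|y-1|\ge\omega$. Therefore $P(|Y-1|\ge\omega)\le4\omega^3$. Combining this with (\ref{step1}) and Markov's inequality,
\begin{equation}\label{pointwise}
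P\big(|N-F_M|>3\omega(r+F_M)\big)\le5\omega^3 .
\end{equation}

\emph{Step 3: all thresholds.} Take a grid of $z$-values in $[0,z(p^{-2})]$ that contains both endpoints and has mesh at most $\omega/L$. This needs $O(\ell/\omega)$ points. Between neighboring points, each of $F_M$, $t$ and $r$ changes by a factor of at most $e^\omega$. This follows from Lemma \ref{G}(a), the identity $t=G_1(0,z)$, and (\ref{doubling}). The count $N$ is monotone in $z$. A union bound in (\ref{pointwise}) now shows that, with probability $1-O(\ell\omega^2)$,
\begin{equation}\label{uniform}
|N-F_M|\le C\omega(r+F_M)\qquad\text{for all }t\in[p^{-2},1].
\end{equation}

\emph{Step 4: the estimated factors.} With probability at least $1-1/p$, all $|X_i|\le2\sqrt\ell$. On this event $\widetilde\bZ-\bX$ has at most $s$ nonzero entries, each at most $4\sqrt\ell$ in absolute value. Let $\bet=\bPi_M\bX$. By (\ref{leverage}) and the Cauchy--Schwarz inequality,
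\[
\max_i|\widehat\eta_i-\eta_i|\le4\sqrt{s\ell/M}=:h .
\]
For large $p$ we have $Lh\le\omega$. So the part $H_\cI$ of the sum (\ref{estimator}) over $i\in\cI$ satisfies $|H_\cI-F_M|\le2\omega F_M$.

The remaining terms are bounded by
\begin{align*}
U(t)={}&\#\{i\notin\cI:|X_i|\ge z\}+\#\{i:\mu_i\ne0,\ |X_i|\ge z\}\\
&+\sum_{i\notin\cI}G_{\sigma_i(M)}\big(\eta_i,(z-h)_+\big),
\end{align*}
in the sense that $|H-V|\le|H_\cI-N|+U$ and $N\le V+U$. Each term of the last sum has mean $2\oPhi((z-h)_+)\le2t$. So $EU(t)\le4\Delta_\cI(t)$ by (\ref{doubling}). The function $U$ is nondecreasing in $t$. Markov's inequality at the $O(\ell)$ points $2^{-j}\in[p^{-2},1]$, together with (\ref{doubling}), gives $U(t)\le2p^\delta\Delta_\cI(t)$ for all $t\in[p^{-2},1]$, with probability $1-O(\ell p^{-\delta})$.

Suppose that all these events occur. For large $p$, (\ref{uniform}) implies $F_M\le2N+r$. Therefore
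\[
|H-V|\le C'\omega(V+U+r)+U\le\zeta_pV+r .
\]
The total failure probability is $O(\ell\omega^2+p^{-1}+\ell p^{-\delta})$, which is at most $\zeta_p$ for large $p$. This proves Theorem \ref{upper}.

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp}(i):} Let $\bSigma\in\mathcal C_p(\nu)$. If $\ell\le m=p^x\le s$, then $t^{-1/m}\le e$, so $mt^{\sigma_i^2(m)}\le e\,p^{x-\theta\nu(x)}$. If $m<\ell$, then $mt^{\sigma_i^2(m)}\le\ell$. Also $\Delta_\emptyset(t)=1+p^{1-\theta}$. Hence $\Delta_\cI(t)\le p^{D+o(1)}$ for either $\cI=\{1,\dots,p\}$ or $\cI=\emptyset$. On the event of Theorem \ref{upper},
\begin{equation}\label{ratio}
|\widehat\FDP(t)-\FDP(t)|\le\zeta_p+p^{D+5\delta+o(1)}/(R(t)\vee1).
\end{equation}
Off that event the loss is at most one. If $\kappa>D$, the claim follows for $5\delta<\kappa-D$.

Suppose instead that $B>D$. Then $\nu(1-\beta)>0$ and $D<B<1-\theta$, so we may take $\cI=\{1,\dots,p\}$. Let $\delta<\nu(1-\beta)$ and $5\delta<B-D$. We have $\sigma_i^2(M)\ge\sigma_i^2(s)\ge\nu(1-\beta)-o(1)$ and $z^2\sim2\theta\ell$. By Lemma \ref{G}(a),
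\[
H(t)\ge\sum_{i=1}^p2\oPhi\big(z/\sigma_i(M)\big)\ge p^{B-o(1)}.
\]
The last assertion of Theorem \ref{upper} gives $R(t)\ge V(t)\ge p^{B-o(1)}$ on its event. The claim again follows from (\ref{ratio}).

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp}(ii):} For each large $p$ we construct one matrix and one prior on $\bmu$. Constants may depend on the fixed exponents, but not on $p$. Assume first that $D>0$.

\emph{The construction.} Choose $d$ with $\max(\kappa,B,0)<d<D$. Then $d<1-\theta$, and $x_0-\theta\nu(x_0)>d$ for some $x_0\le1-\beta$. Choose $\lambda\in(\nu(x_0),1)$ and $\lambda'\in(\nu(1-\beta),1)$ so that
\[
x_0-\theta\lambda>d,\qquad 1-\theta/\lambda'<d.
\]
Put $\rho=1-\lambda$. We can pick $x$ with $d+\theta\lambda<x<\min(x_0,1-\theta\rho)$. Then fix $\varepsilon\in(0,1)$ so small that
\begin{equation}\label{eps}
x-\theta(\lambda+\varepsilon\rho)^2/\lambda>d,\qquad x+\varepsilon^2\theta<1-\beta .
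\end{equation}
Let $w=\lfloor p^x\rfloor$ and $a=(1-\varepsilon)\rho z$. Let $f_0$ and $f_1$ be the densities of $N(0,\rho)$ and $N((1-\varepsilon)a,\rho)$. Define $n$ and $q$ by
\[
n=\lceil z/f_0(a)\rceil,\qquad (1-q)f_0(a)=qf_1(a).
\]
Then $q\to0$, $n\le p^{\theta\rho+o(1)}$ and $nq\le2z/f_1(a)\le p^{\varepsilon^2\theta+o(1)}$. In particular, $nw=o(p)$ and $nqw=o(s)$.

Divide the coordinates into $n$ blocks of size $w$ and a background block containing the rest. Let $J_1,\dots,J_n$ be Bernoulli$(q)$ variables, and let all the $W$'s and $\xi$'s below be standard normal, with everything independent. Set
\begin{align*}
Z_{bi}&=\Theta_b+\sqrt\lambda\,\xi_{bi},\quad \Theta_b=(1-\varepsilon)aJ_b+\sqrt\rho\,W_b &&\text{in block }b\le n,\\
Z_{0i}&=\sqrt{1-\lambda'}\,W_0+\sqrt{\lambda'}\,\xi_{0i} &&\text{in the background.}
\end{align*}
Given the $J_b$, this is model (\ref{model}) with a fixed block diagonal $\bSigma$. By Markov's inequality, $\|\bmu\|_0\le s$ with prior probability tending to one.

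To check that $\bSigma\in\mathcal C_p(\nu)$, apply (\ref{leverage}) to each block. In the background, $\sigma_i^2(m)\ge(1-1/m)\lambda'$. In a small block, $\sigma_i^2(m)\ge(1-1/m)\lambda$ for $m<w\le p^{x_0}$, and $\sigma_i^2(m)=1$ for $m\ge w$. As $\nu$ is nondecreasing, this suffices. Also $\lambda_{\min}(\bSigma)\ge\min(\lambda,\lambda')$, as needed for Corollary \ref{eigen}.

\emph{Three estimates.} Each $\Theta_b$ has density $f=(1-q)f_0+qf_1$. For large $p$ we have $z\le nf(a)\le3z$, and $f(-y)\le f(y)$ for all $y\ge0$.

First, let $A=(a,a+1/z]$. Since $a\le\rho z$, we have $e^{-2}\le f_j(y)/f_j(a)\le1$ for $y\in A$, $j=0,1$ and large $p$. Thus
\begin{equation}\label{F1}
nP(\Theta_b\in A)\ge e^{-2},\qquad \tfrac19\le P(J_b=1\mid\Theta_b=y)\le\tfrac89\quad(y\in A).
\end{equation}
Second, $f(y)\le f(a)e^{-\varepsilon a(y-a)/\rho}$ for $y\ge a$. Hence
\begin{equation}\label{F2}
nP(|\Theta_b|>a)\le6z\rho/(\varepsilon a)\le C.
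\end{equation}
Third, let $G(y)=G_{\sqrt\lambda}(y,z)$ and $g(y)=\oPhi((z-y)/\sqrt\lambda)$, so that $g\le G\le2g$ on $[0,\infty)$. On $[0,a]$ we have $(\log g)'(y)\ge(z-y)/\lambda\ge z$ by (\ref{mills}), while $(\log f_j)'(y)\ge-a/\rho=-(1-\varepsilon)z$. So $g(y)f(y)\le g(a)f(a)e^{-\varepsilon z(a-y)}$ there, and
\begin{equation}\label{F3}
nE\big[G(\Theta_b)I\{|\Theta_b|\le a\}\big]\le4n\int_0^ag(y)f(y)\,dy\le12\,G(a)/\varepsilon .
\end{equation}

\emph{One block supplies a fixed share of the discoveries.} Put $Q=wG(a)$. Since $z-a=(\lambda+\varepsilon\rho)z$, (\ref{eps}) gives $Q\ge p^d$ for large $p$. Let $R_b$ be the number of discoveries in block $b$. For a constant $K>1$, let $E_b$ be the intersection of the two independent events
\begin{align*}
E_b'&=\{\Theta_b\in A,\ R_b\ge Q/2\},\\
E_b''&=\{|\Theta_{b'}|\le a\text{ for all }b'\ne b,\ \ R(t)-R_b\le KQ\}.
\end{align*}
Given $\Theta_b\in A$, the count $R_b$ is binomial with mean at least $Q$. By Chebyshev's inequality and (\ref{F1}), $P(E_b')\ge e^{-2}/(2n)$ for large $p$.

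By (\ref{F2}), the first condition in $E_b''$ has probability at least some $c_1>0$. By (\ref{F3}), the probability that the blocks with $|\Theta_{b'}|\le a$ yield more than $(K-1)Q$ discoveries is at most $12/(\varepsilon(K-1))$. Given $W_0$ with $|W_0|\le\sqrt z$, the expected number of background discoveries is at most
\[
2p\,\oPhi\big((z-\sqrt z)/\sqrt{\lambda'}\big)=p^{1-\theta/\lambda'+o(1)}=o(Q).
\]
So the background yields at most $Q$ discoveries with probability tending to one. For large $K$ and $p$ it follows that $P(E_b'')\ge c_1/2$. The events $E_1,\dots,E_n$ are disjoint, and their total probability is at least $c_2=c_1e^{-2}/4$. On $E_b$ we have $R(t)\ge Q/2\ge p^\kappa$ and $R_b/R(t)\ge1/(2K+1)$.

\emph{The status of that block cannot be determined.} Let $T$ be any estimator, which we may take to lie in $[0,1]$. Condition on $\bZ$, on $\Theta_1,\dots,\Theta_n$, and on all $J_{b'}$ with $b'\ne b$. This determines $T$ and whether $E_b$ occurs. The conditional law of $J_b$ depends only on $\Theta_b$. On $E_b$, the two values of $J_b$ give values of $\FDP(t)$ that differ by $R_b/R(t)$, and each has conditional probability at least $1/9$ by (\ref{F1}). Summing over $b$,
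\[
E\big[|T-\FDP(t)|\,I\{R(t)\ge p^\kappa\}\big]\ge\frac{c_2}{9(2K+1)},
\]
where the expectation includes the prior. Means with $\|\bmu\|_0>s$ contribute $o(1)$ to it. This proves (ii) when $D>0$.

\emph{The case $D=0$.} Here $\kappa=-\infty$ and $B<0$. Choose $\lambda'\in(\nu(1-\beta),\theta)$ and $\varepsilon\in(0,1)$ with $\varepsilon^2\theta<1-\beta$. Use the same construction with $w=1$, $\rho=1$, $a=z$ and $Z_{b1}=\Theta_b$. Each small block is now a single coordinate with eigenvalue one, so $\bSigma\in\mathcal C_p(\nu)$ and $\lambda_{\min}(\bSigma)\ge\lambda'$. As before, $n=o(p)$ and $nq=o(s)$, and the proofs of (\ref{F1}) and (\ref{F2}) are unchanged. Since $1-\theta/\lambda'<0$, the background has no discoveries with probability tending to one.

Let $E_b$ now be the event that $\Theta_b\in A$ and no other coordinate is rejected. These events are disjoint, and their total probability is bounded away from zero by (\ref{F1}) and (\ref{F2}). On $E_b$ we have $\FDP(t)=1-J_b$, so the preceding conditioning argument applies. This proves Theorem \ref{sharp}.

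\begin{thebibliography}{99}
\bibitem{AS} Azriel, D. \& Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110.
\bibitem{BH} Benjamini, Y. \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57.
\bibitem{Be} Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} 22.
\bibitem{CJ} Cai, T. T. \& Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.
\bibitem{De} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24.
\bibitem{DEZ} Ding, J., Eldan, R. \& Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43.
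\bibitem{Do} Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\bibitem{Ef} Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102.
\bibitem{FH} Fan, J. \& Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. \emph{J. Roy. Statist. Soc. B} 79.
\bibitem{FHG} Fan, J., Han, X. \& Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107.
\bibitem{FKSZ} Fan, J., Ke, Y., Sun, Q. \& Zhou, W.-X. (2019). FarmTest: factor-adjusted robust multiple testing with approximate false discovery control. \emph{J. Amer. Statist. Assoc.} 114.
\bibitem{FL} Fithian, W. \& Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50.
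\bibitem{GT} Guerra, F. \& Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} 230.
\bibitem{HGF} Han, X., Gu, W. \& Fan, J. (2010). Control of the false discovery rate under arbitrary covariance dependence. arXiv:1012.4397.
\bibitem{KO} Kluger, D. M. \& Owen, A. B. (2024). A central limit theorem for the Benjamini--Hochberg false discovery proportion under a factor model. \emph{Bernoulli} 30.
\bibitem{KG} Kotekal, S. \& Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\bibitem{Le} Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.
\bibitem{MS} Mannor, S. \& Shamir, O. (2011). From bandits to experts: on the value of side-observations. \emph{Advances in Neural Information Processing Systems} 24.
\bibitem{SL} Schwartzman, A. \& Lin, X. (2011). The effect of correlation in false discovery rate estimation. \emph{Biometrika} 98.
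\bibitem{WF} Wang, W. \& Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.} 45.
\end{thebibliography}
\end{document}
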